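\documentclass[a4paper,11pt]{article}
\usepackage[margin=29mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\defeq}{\doteq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle\xi,#1\rangle_n}

\title{Sharp Intrinsic Dimension Bounds for Convex Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the minimax rate of
Lipschitz convex regression when the covariates lie in a subset of $\R^d$
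of box-counting dimension $m$. The rate is $n^{-2/(2+p)}$ for an explicit
exponent $p$, which equals $m(1-2^{-d/m})$ when the integer $m$ divides $d$.
Whenever $m<d$, it lies strictly between the rate for smooth manifolds and
the known upper bounds. We also find the worst-case rates of the standard and
the sieved least squares estimators for unbounded covariates, and show that
both pay the same unavoidable price for the tails. The results rest on a
sharp extension of the approximation and entropy theorems of Dudley and
Bronshtein to sets of any dimension, which also gives the convergence rate of
the empirical quadratic transport cost on such sets.
\end{abstract}

\section{Introduction}

This paper determines how fast a Lipschitz convex function on $\R^d$ can be
learned when the covariates lie in a set of dimension $m\le d$, which may be
rough and unbounded. For Lipschitz or H\"older regression, the answer is
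obtained by writing $m$ in place of $d$ in the classical rate
\citep[e.g.,][]{KP95,NI20}. For convex regression this rule would give
$n^{-4/(4+m)}$, and we prove that it fails whenever $m<d$. With light-tailed
covariates, the minimax rate is $n^{-2/(2+p)}$ up to logarithmic factors
(Theorem~\ref{thm:rates}), where for integer $m$
\begin{equation}\label{eq:pint}
  p = m-\frac{(\kappa+2)m-d}{2^{\kappa+1}},\qquad
  \kappa=\lfloor d/m\rfloor .
\end{equation}
A variational formula \eqref{eq:p} covers every real $m$. So the ambient
dimension never leaves the exponent, even for Lipschitz manifolds. As $d$
grows, the benefit of convexity over mere Lipschitz continuity decays
exponentially, but stays positive.

The same analysis answers the closing question of \citet{BGS16}. Their
chaining bound for empirical risk minimization (ERM) treats sieved convex
regression estimators on unbounded domains, but needs a uniformly bounded
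class for the standard estimator, and they asked whether sieves have a real
advantage here. For convex regression functions they do not. We find the
worst-case rates of both estimators for every tail index $q>2$, and the tails
add the same term $n^{-(1-2/q)}$ to both, and to the minimax rate.

We first define the problem (Section~\ref{sec:problem}), compare with earlier
work on an example (Section~\ref{sec:review}), and outline the method
(Section~\ref{sec:high}). Section~\ref{sec:entropy} states the geometric
result behind \eqref{eq:pint}, Section~\ref{sec:reg} derives the regression
rates from it, and Section~\ref{sec:proof} contains its proof.

\subsection{Convex regression}\label{sec:problem}

Let $B_R$ be the closed Euclidean ball of radius $R$ about the origin. Let
$\N(r,S)$ be the least number of balls of radius $r$ that cover
$S\subseteq\R^d$, and $\He(\epsilon,\G,S)$ the $\epsilon$-entropy of a
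function class $\G$ in the supremum norm on $S$. The centers of covers are
unrestricted. The hypothesis class is
\[
  \F\defeq\{f:\R^d\to\R \mid f \text{ is convex and $1$-Lipschitz},\
  |f(0)|\le1\}.
\]
Fix $m\in(0,d]$, $q>2$, $\sigma>0$ and $A\ge2$. Let $\M$ be the set of
distributions $\mu$ of pairs $(X,Y)$ such that
\begin{enumerate}[label=($M_\arabic*$),itemsep=0pt]
\item $Y=f_*(X)+\xi$ with $f_*\in\F$, and
      $\E[e^{t\xi}\mid X]\le e^{\sigma^2t^2/2}$ for all $t\in\R$,
\item $\P\{\norm X>R\}\le AR^{-q}$ for all $R\ge1$,
\item the support $\X$ of $X$ has $\N(r,\X\cap B_R)\le A(R/r)^m$
      for all $R\ge1$ and $r\in(0,R]$.
\end{enumerate}
With a suitable $A$, sub-Gaussian covariates satisfy $(M_2)$ for any $q$,
sets of doubling dimension $m$ satisfy $(M_3)$, and $(M_3)$ is no restriction
when $m=d$.

The data are $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Write
$\norm h_\mu^2\defeq\E[h(X)^2]$, $\norm h_n^2\defeq\frac1n\sum_ih(X_i)^2$ and
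$\ip h\defeq\frac1n\sum_i\xi_ih(X_i)$. The excess risk of $f$ for the squared
loss is $L_\mu(f)\defeq\norm{f-f_*}_\mu^2$, and its empirical risk is
$R_n(f)\defeq\frac1n\sum_i(Y_i-f(X_i))^2$.

A \emph{standard estimator} $f_n$ is any measurable minimizer of $R_n$ over
$\F$. Next, let $\F_k$ consist of the members of $\F$ that are maxima of $k$
affine functions with slopes in $B_1$ and intercepts in $[-3n,3n]$. A
\emph{sieved estimator} $f_n^\beta$ minimizes $R_n(f)+\beta_k$ jointly over
$k\ge1$ and $f\in\F_k$, where
\[
  \beta_k\defeq 8\sigma^2(d+3)\,k\ln(3n)/n .
\]
Neither estimator uses $m$, $q$ or $A$.

The relations $\lesssim$ and $\asymp$ hide constants that depend only on
$d,m,q,A,\sigma$, and $\tilde\Theta$ also hides powers of $\ln n$. A
\emph{tangent plane} of $f$ at $x$ is an affine minorant of $f$ that equals
$f$ at~$x$. For differentiable $g$, put
$D_g(y,x)\defeq g(y)-g(x)-\nabla g(x)^\top(y-x)$.

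\subsection{Limitations of current bounds}\label{sec:review}

The gap in the literature is already visible in the plane. For small
$\delta>0$, consider the comb
\[
  S\defeq\{(i\delta^{1/2},j\delta^{3/4}) : i,j\in\mathbb Z,\
  0\le i<\delta^{-1/2},\ 0\le j<\delta^{-1/4}\}.
\]
It has $\N(r,S)=O(1/r)$ uniformly in $\delta$, so $m=1$. The function
$g(x)=x_1^2+\delta^{-1/2}x_2^2$ has bounded gradient on $S$, and
$D_g(y,x)\ge\delta$ for distinct $x,y\in S$. Hence its $\delta^{-3/4}$ tangent
planes can be raised by $\delta$ independently, each changing the maximum at
only one point of $S$. A line segment allows only $\delta^{-1/2}$ such
choices. The comb rules out any rate faster than $n^{-8/11}$, and
Theorem~\ref{thm:rates} shows that this is the right rate for $m=1$, $d=2$.

Bounds in terms of $d$ use the entropy $\epsilon^{-d/2}$ of \citet{Bro76}.
They give $n^{-4/(4+d)}$, up to logarithms, for sieved estimators
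\citep{BGS15,HW16} and for the estimator of \citet{KP22}. For the standard
estimator on a bounded domain, \citet{Lim14} proved this rate for $d<4$, and
the rate $n^{-2/d}$ for $d>4$, which \citet{KGGS24} showed to be essentially
tight. In the plane, these rates are $n^{-2/3}$.

The closest work is that of \citet{Bal22,Bal26}, whose convex regression
estimators adapt to the doubling dimension of sub-Gaussian covariates. They
attain the Lipschitz rate $n^{-2/(2+m)}$, which is again $n^{-2/3}$ here.

Finally, a Lipschitz convex function is semiconvex in the charts of a $C^2$
manifold, so the entropy there is $O(\epsilon^{-m/2})$
\citep[see][]{HSM24}. This gives $n^{-4/5}$ on smooth curves. The comb shows
that the smoothness assumption cannot be dropped.

\subsection{Highlights of our technique}\label{sec:high}

We cover the domain by ellipsoids on which a given convex function is almost
affine. Such covers are familiar from polytope approximation
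\citep{AFM17,AM18}. We obtain them from a log-Laplace smoothing, whose
self-concordance is due to \citet{BE19}.

The new step is the count. \citet{Dud74} pushes the boundary of a convex body
outward along its normals and measures the result once. We use the analogous
map, roughly $x\mapsto x+r\nabla f(x)$, at \emph{every} scale $r$. A wide axis
of an ellipsoid takes up room in the domain, and a narrow axis takes up a
range of slopes. The map turns both costs into volume near the domain, which
is controlled by its covering number at scale $r$. Each shape of ellipsoid is
expensive at some scale, and $p$ is the value of the resulting game between
shapes and scales. The max-flow min-cut theorem converts the best shape into
a product of Cantor-type sets that attains the bound.

For unbounded covariates, we split the domain into shells, as \citet{vdV94}
did for smooth functions, and bound an offset process \citep{LRS15,BGS16}
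separately on each. Chaining is applied only to the noise, conditionally on
the covariates, so the increments need no exponential moments in $X$.

\section{Approximation and entropy bounds}\label{sec:entropy}

For $s,v\in[0,1]$, let $\phi_s(v)\defeq\min\{(s-v)_+,v\}$, which is the
length of $[v,2v]\cap[0,s]$. Define
\begin{equation}\label{eq:p}
  p=p(m,d)\defeq\max_{u\in[0,1]^d}\ \min_{s\in[0,1]}G_u(s),\qquad
  G_u(s)\defeq m(1-s)+\sum_{l=1}^d\phi_s(u_l).
\end{equation}

\begin{theorem}\label{thm:geo}
Let $0<m\le d$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose that $S\subseteq B_1$ satisfies
\begin{equation}\label{eq:cover}
  \N(r,S)\le Ar^{-m}\quad\text{for all } r\in(0,1].
\end{equation}
For all $f\in\F$ and $\epsilon\in(0,1]$, there are
$k\lesssim\epsilon^{-p}\ln(e/\epsilon)$ tangent planes of $f$, at points of
$S$, whose maximum is at least $f-\epsilon$ on $S$. For integer $m$,
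$k\lesssim\epsilon^{-p}$ suffice. Furthermore,
\[ \He(\epsilon,\F,S)\lesssim\epsilon^{-p}\ln^2(e/\epsilon). \]
\item There is $c_0=c_0(m,d)\in(0,1]$ with the following property. For every
$\delta=2^{-T}$ with $T\in4\mathbb N$, there are a set $S\subset B_1$
containing $0$ and a differentiable $g\in\F$ with $g(0)=0$, such that
\eqref{eq:cover} holds with $A=1$, $|S|\asymp\delta^{-p}$, and
\[ D_g(y,x)\ge c_0\delta\quad\text{for all distinct } x,y\in S. \]
Moreover, $\N(r,S\cap(x+B_R))\lesssim(R/r)^m$ for all $x$ and $r\le R$. For
integer $m$, the set $S$ lies on the graph of an $O(1)$-Lipschitz map over an
$m$-dimensional subspace.
\end{enumerate}
\end{theorem}

The proof is deferred to Section~\ref{sec:proof}. To see that (b) matches
(a), define for $\omega\in\{0,1\}^S$
\begin{equation}\label{eq:fomega}
  f_\omega(y)\defeq\max_{x\in S}
  \big\{g(x)+\nabla g(x)^\top(y-x)+c_0\delta\,\omega_x\big\}.
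\end{equation}
Then $f_\omega\in\F$ and $f_\omega=g+c_0\delta\omega$ on $S$, so
$\He(c_0\delta/3,\F,S)\gtrsim\delta^{-p}$. Also, all $|S|$ tangent planes of
$g$ at points of $S$ are needed for accuracy $c_0\delta/2$. The upper bound
assumes only box-counting dimension $m$, while the extremal sets are doubling
and, for integer $m$, lie on Lipschitz manifolds. So these three notions of
dimension lead to the same exponent.

\subsection{The exponent}

\begin{lemma}\label{lem:p}
For every integer $\kappa\ge0$ there are weights $w_0,\dots,w_\kappa\ge0$
summing to one such that, for all $u\in[0,1]^d$,
\begin{equation}\label{eq:weights}
  \sum_{j=0}^\kappa w_jG_u(2^{-j})\le
  p_\kappa\defeq m-\frac{(\kappa+2)m-d}{2^{\kappa+1}} .
\end{equation}
Moreover, $md/(m+d)\le p\le p_\kappa$, and \eqref{eq:pint} holds for integer
$m$.
\end{lemma}
\begin{proof}
Take $w_0=2^{-\kappa}$ and $w_j=2^{j-1-\kappa}$ for $j\ge1$. The function
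$v\mapsto\sum_jw_j\phi_{2^{-j}}(v)$ vanishes at $0$ and $1$, and is piecewise
linear with breakpoints $2^{-i}$, $1\le i\le\kappa+1$. Its value there is
$2^{-i}\sum_{j<i}w_j=2^{-\kappa-1}$. Since
$\sum_jw_j2^{-j}=(\kappa+2)2^{-\kappa-1}$, we get \eqref{eq:weights}, and so
$p\le p_\kappa$.

If all $u_l$ equal $v=m/(m+d)$, then $G_u$ decreases on $[0,v]$, is concave on
$[v,1]$, and equals $md/(m+d)$ at $v$ and at $1$. This proves the lower bound.

For integer $m$ and $\kappa=\lfloor d/m\rfloor$, divide the coordinates into
$m$ groups of sizes $k_1,\dots,k_m\in\{\kappa,\kappa+1\}$. Give the
coordinates of group $i$ the values $2^{-1},\dots,2^{-k_i}$. Then
\[ G_u(s)=\sum_{i=1}^m\big(1-s+(s-2^{-k_i})_+\big)
   \ge\sum_{i=1}^m(1-2^{-k_i})=p_\kappa. \qedhere \]
\end{proof}

Using $\kappa=1$ and $\kappa=\lfloor d/m\rfloor$, we see that
\[ m/2<p<\min\{m,d/2\}\qquad\text{whenever } m<d. \]
So none of the three exponents of Section~\ref{sec:review} is correct, unless
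$m=d$ and $p=d/2$. For curves we have $p=1-2^{-d}$.

\subsection{Empirical transport costs}

Before turning to regression, we note a direct consequence. Let $\nu,\nu'$ be
distributions on $B_1$, let $\nu_n,\nu_n'$ be the empirical measures of
independent samples of size $n$, and let $W_2$ be the quadratic Wasserstein
distance. \citet{HSM24} showed that the error of the empirical cost is
governed by the simpler of the two supports. For large $m$, they obtained
$n^{-1/m}$ under \eqref{eq:cover}, and $n^{-2/m}$ for $C^2$ manifolds.

\begin{corollary}
Let $\Delta_n$ be the supremum of
$\E|W_2^2(\nu_n,\nu_n')-W_2^2(\nu,\nu')|$ over all pairs for which the
support $S$ of $\nu$ satisfies \eqref{eq:cover}. Then
$\Delta_n\lesssim n^{-1/2}$ if $p<2$, and $\Delta_n=\tilde\Theta(n^{-1/p})$
if $p\ge2$.
\end{corollary}
\begin{proof}
For the upper bound we follow \citet{HSM24}. Let
$f^S(y)\defeq\sup_{x\in S}\{x^\top y-f(x)\}$. Kantorovich duality gives
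\[ W_2^2(\nu,\nu')=\sup_{f\in\F}\Big\{\int(\norm\cdot^2-2f)\,d\nu
   +\int(\norm\cdot^2-2f^S)\,d\nu'\Big\}, \]
and the same holds for $\nu_n,\nu_n'$. The map $f\mapsto f^S$ is a contraction
from the supremum norm on $S$ to that on $B_1$. So both classes obey the
entropy bound of Theorem~\ref{thm:geo}(a). Now symmetrize and apply
Lemma~\ref{lem:dudley}, with $\delta=0$ if $p<2$ and $\delta=n^{-1/p}$
otherwise.

For the lower bound we use Bregman divergences, as in \citet{MNW24}. Take $S$
and $g$ from Theorem~\ref{thm:geo}(b) with $2n\le|S|\lesssim n$. Let $\nu$ be
uniform on $S$, and let $\nu'$ be its image under $\nabla g$, which is
injective on $S$. For suitable functions $\alpha,\alpha'$,
\[ \norm{x-\nabla g(x')}^2=\alpha(x)+\alpha'(x')+2D_g(x,x'). \]
Thus $W_2^2(\nu,\nu')=\int(\alpha+\alpha')\,d\nu$, which is also the expected
contribution of the first two terms to the empirical cost. Each point $x'$
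behind the second sample is absent from the first sample with probability at
least $1/2$, and then its mass pays a further $2c_0\delta$ in any coupling.
So the bias is at least $c_0\delta\asymp n^{-1/p}$.
\end{proof}

\section{Convex least squares regression}\label{sec:reg}

\begin{theorem}\label{thm:rates}
Let $p=p(m,d)$ and $r_n\defeq n^{-2/(2+p)}+n^{-(1-2/q)}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item With the infimum taken over all estimators,
\[ r_n\lesssim\inf_{\hat f}\sup_{\mu\in\M}\E L_\mu(\hat f)
   \le\sup_{\mu\in\M}\E L_\mu(f_n^\beta)\lesssim r_n\ln^3n. \]
\item Every standard estimator satisfies
$\sup_{\mu\in\M}\E L_\mu(f_n)=\tilde\Theta\big(r_n+n^{-1/p}\big)$.
\item If $m=d$ and $q>2+8/d$, then $\sup_{\mu\in\M}\E L_\mu(f_n)$ is at most a
constant times $n^{-4/(4+d)}$ for $d<4$, $n^{-1/2}\ln n$ for $d=4$, and
$n^{-2/d}$ for $d>4$.
\end{enumerate}
\end{theorem}

Part (c) extends the rates of \citet{Lim14} to unbounded domains without
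losing even a logarithm, and by (a) the minimax rate itself is slower when
$q<2+8/d$. Parts (a) and (b) show that the standard estimator is optimal up to
logarithms exactly when $p\le2$ or $1-2/q\le1/p$. For integer $m$, the
condition $p\le2$ means that $m\le2$, or $m=3$ and $d\le5$, or $m=d=4$.

We begin with a bound for general classes, and then specialize it to the two
estimators.

\begin{lemma}\label{lem:erm}
Let $\G$ be any class containing the regression function $f_*$, and let the
noise be as in $(M_1)$. Partition $\X$ into sets $\X_0,\X_1,\dots$ such that
$\P\{X\in\X_j\}\le\mu_j$, and $|f-f_*|\le b_j$ on $\X_j$ for all $f\in\G$.
Put $H_j(z)\defeq\He(b_jz,\G,\X_j)$, choose $0\le\delta_j\le\epsilon_j\le1$,
and let
\begin{align*}
  U&\defeq\sum_j\Big(b_j^2\mu_j\epsilon_j^2
     +(b_j^2+\sigma^2)\frac{H_j(\epsilon_j)}n\Big),\\
  V&\defeq\sigma\sum_jb_j\Big(\mu_j\delta_j+\sqrt{\frac{\mu_j}n}
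     \int_{\delta_j}^{\epsilon_j}\sqrt{H_j(z)}\,dz\Big).
\end{align*}
Then every estimator $\hat f\in\G$ satisfies
$\E L_\mu(\hat f)\le8\,\E\norm{\hat f-f_*}_n^2+10U$. If $\hat f$ minimizes
$R_n$ over $\G$, then $\E L_\mu(\hat f)\le C(U+V)$ with an absolute constant
$C$.
\end{lemma}
\begin{proof}
With $h$ ranging over $\G-f_*$, we show that
\begin{equation}\label{eq:two}
  \E\sup_h\big\{\norm h_\mu^2-8\norm h_n^2\big\}\le10U,\qquad
  \E\sup_h\big\{4\ip h-\norm h_n^2\big\}\le C(U+V).
\end{equation}
This suffices, because the error $\hat h$ of ERM has
$\norm{\hat h}_n^2\le2\ip{\hat h}$, and hence
$\norm{\hat h}_n^2\le4\ip{\hat h}-\norm{\hat h}_n^2$.

Both expressions in braces are additive over the partition, so we bound the
supremum for each part separately. Fix $j$, set all functions to zero outside
$\X_j$, and let $\hat\mu_j$ be the fraction of the sample in $\X_j$. Take a
minimal $b_j\epsilon_j$-cover of $\G-f_*$, clip it to $[-b_j,b_j]$, and let
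$\bar h$ be its member closest to $h$. We use that
$\E\max_{i\le N}Z_i\le\theta\ln N$ whenever $\E e^{Z_i/\theta}\le1$ for
all~$i$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, the variables
$\norm{\bar h}_\mu^2-2\norm{\bar h}_n^2$ satisfy this condition with
$\theta=2b_j^2/n$. The first claim of \eqref{eq:two} now follows from
\[ \norm h_\mu^2-8\norm h_n^2\le
   2\big(\norm{\bar h}_\mu^2-2\norm{\bar h}_n^2\big)
   +b_j^2\epsilon_j^2(2\mu_j+8\hat\mu_j). \]

For the second claim, condition on the covariates and write
\begin{equation}\label{eq:offset}
  4\ip h-\norm h_n^2\le\Big(4\ip{\bar h}-\tfrac12\norm{\bar h}_n^2\Big)
  +\norm{h-\bar h}_n^2+4\ip{h-\bar h}.
\end{equation}
The term in parentheses satisfies the moment condition with
$\theta=16\sigma^2/n$. The second term is at most
$b_j^2\epsilon_j^2\hat\mu_j$. The functions $h-\bar h$ are bounded by
$b_j\epsilon_j$, and their $b_jz$-entropy is at most $2H_j(z)$ for
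$z\le\epsilon_j$. So Lemma~\ref{lem:dudley}, applied to the $n\hat\mu_j$
points in $\X_j$, bounds the last term by a constant times the $j$th summand
of $V$, with $\hat\mu_j$ in place of $\mu_j$. Jensen's inequality finishes the
proof.
\end{proof}

\subsection{The standard estimator}\label{sec:standard}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rates}(b) and (c)]
Apply Lemma~\ref{lem:erm} to $\F$, with $\X_0=\X\cap B_1$ and
$\X_j=\X\cap B_{2^j}\setminus B_{2^{j-1}}$. We may take $b_j=2^{j+2}$ and
$\mu_j\asymp2^{-qj}$. The map $f\mapsto2^{-j}f(2^j\,\cdot)$ sends $\F$ into
itself, so $(M_3)$ and Theorem~\ref{thm:geo}(a) give
\[ H_j(z)\lesssim\ell\,z^{-p}\qquad\text{for } n^{-1/p}\le z\le1, \]
with $\ell=\ln^2n$. When $m=d$, the bound
$\He(z,\F,B_1)\lesssim z^{-d/2}$ of \citet{Bro76} allows $\ell=1$.

Let $n_j\defeq n2^{-qj}$, and let $J$ be the last index with $n_j\ge1$. For
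$j>J$, take $\delta_j=\epsilon_j=1$. As $H_j(1)=0$, these indices contribute
$O(\sum_{j>J}2^{(2-q)j})=O(n^{-(1-2/q)})$ to $U+V$.

For $j\le J$, take $\epsilon_j=n_j^{-1/(2+p)}$ and $\delta_j=n_j^{-1/p}$. The
$j$th summand of $U$ is $O(\ell t_j)$, where
$t_j\defeq2^{(2-q)j}n_j^{-2/(2+p)}$. This sequence is geometric, with
$t_0=n^{-2/(2+p)}$ and $t_J\lesssim n^{-(1-2/q)}$. Hence
\begin{equation}\label{eq:U}
  U\lesssim r_n\ln^3n .
\end{equation}
If $q>2+4/p$, the ratio of the sequence is below one, and
$U\lesssim\ell\,n^{-2/(2+p)}$.

For $p<2$, the $j$th summand of $V$ is $O(\sqrt\ell\,t_j)$. For $p>2$, it is
at most a constant times
\[ \sqrt\ell\,2^{(1-q)j}n_j^{-1/p}=\sqrt\ell\,n^{-1/p}\,2^{(1-q+q/p)j}, \]
and for $p=2$ there is a further factor $\ln n$. These terms decrease
geometrically, as $q(1-1/p)\ge q/2>1$. Summing proves both claims.
\end{proof}

\subsection{The sieved estimator}

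\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rates}(a)]
As $f_n^\beta\in\F$, Lemma~\ref{lem:erm} and \eqref{eq:U} reduce the claim to
a bound on $\E\norm{\hat h}_n^2$, where $\hat h=f_n^\beta-f_*$. Let $\hat k$
be the selected index. For any fixed $f'\in\F_k$ and $h'=f'-f_*$, the
definition of the estimator gives
\begin{equation}\label{eq:basic}
  \norm{\hat h}_n^2\le
  \big(4\ip{\hat h}-\norm{\hat h}_n^2-2\beta_{\hat k}\big)
  +2\big(\norm{h'}_n^2-2\ip{h'}+\beta_k\big).
\end{equation}
Round slopes and intercepts to accuracy $1/n$. This approximates $\F_k$ within
$(1+\norm x)/n$, at every $x$, by at most $(3n)^{(d+2)k}$ functions. Apply
\eqref{eq:offset} with these approximations. The supremum of its last two
terms has expectation $O(1/n)$. With $\theta=16\sigma^2/n$, we have
\[ \sum_{k\ge1}(3n)^{(d+2)k}e^{-2\beta_k/\theta}
   =\sum_{k\ge1}(3n)^{-k}\le1. \]
So, by the moment condition and Jensen's inequality, the first parenthesis of
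\eqref{eq:basic} has expectation at most $O(1/n)$. Therefore
$\E\norm{\hat h}_n^2\lesssim L_\mu(f')+\beta_k$.

Set $\epsilon=n^{-1/(2+p)}$. For each $j\le J$, Theorem~\ref{thm:geo}(a) and
rescaling give tangent planes that approximate $f_*$ within $2^j\epsilon$ on
$\X\cap B_{2^j}$. Let $f'$ be the maximum of all these and of a tangent plane
at $0$. The intercepts are bounded by $1+2^{J+1}\le3n$, so $f'\in\F_k$ with
$k\lesssim\epsilon^{-p}\ln^2n$. Then $\beta_k\lesssim\epsilon^2\ln^3n$, and
\[ L_\mu(f')\lesssim\epsilon^2\sum_{j\le J}2^{(2-q)j}
   +\sum_{j>J}2^{(2-q)j}\lesssim r_n. \qedhere \]
\end{proof}

\subsection{Lower bounds}

Here the noise is Gaussian with variance $\sigma^2$ and independent of $X$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rates}(a)]
Let $X$ be uniform on the set $S$ of Theorem~\ref{thm:geo}(b), where
$\delta\asymp n^{-1/(2+p)}$ is such that $nc_0^2\delta^2\le\sigma^2|S|$. Let
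$f_*=f_\omega$ from \eqref{eq:fomega}, with $\omega$ uniformly random.
Changing one bit of $\omega$ changes the law of the sample by at most $1/2$ in
Kullback--Leibler divergence, hence by at most $1/2$ in total variation. So
any guess of a given bit is wrong with probability at least $1/4$. Rounding an
estimate at each point of $S$ gives such guesses, so its expected excess risk
is at least $(c_0\delta/2)^2/4\asymp n^{-2/(2+p)}$.

Next, let $X=n^{1/q}e_1$ with probability $1/(2n)$ and $X=0$ otherwise, and
let $f_*(x)=\pm x_1$. With probability at least $1/2$, the sample carries no
information about the sign. This costs at least $n^{2/q}/(4n)$.
\end{proof}

The first design above changes with $n$, but one bounded design works for all
$n$ at a logarithmic cost. Write $S^{(T)}$ for the set of
Theorem~\ref{thm:geo}(b), and let $z_T=T^{-2/m}e_1$ and
$\lambda_T=T^{-2-2/m}$. For all large $T\in4\mathbb N$, spread mass
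proportional to $T^{-2}$ uniformly on $z_T+\lambda_TS^{(T)}$. All but
$O(r^{-m/2})$ of these sets lie in $B_r$, and each needs at most
$1+(\lambda_T/r)^m$ balls of radius $r$. So the support has covering numbers
$O(r^{-m})$, and satisfies $(M_3)$ after shrinking by a constant. The
functions $\frac12\max\{f_\omega,\,g+(\norm\cdot-1)_+\}$ equal $f_\omega/2$ on
$S^{(T)}$ and do not depend on $\omega$ outside $B_2$. Since the balls
$z_T+\lambda_TB_2$ are disjoint, the same proof applies to their shifted and
rescaled copies, and gives the bound $T^{-2}\lambda_T^2\delta^2$ with
$T\asymp\ln n$.

It remains to show that the standard estimator suffers the term $n^{-1/p}$.
Following an idea of \citet{KGGS24}, we flatten $g$ slightly, so that the
estimator has to move away from $f_*$ in order to fit the noise. Flattening in
one coordinate is enough, and lets us replace local entropy estimates by
linear interpolation.

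\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rates}(b)]
By (a), we may assume that $p>2$, so $m>2$, and that $n$ is large. Let $X$ be
uniform on the set $S$ of Theorem~\ref{thm:geo}(b), with
$n\le|S|\lesssim n$, so $\delta\asymp n^{-1/p}$. We use the following feature
of the construction in Section~\ref{sec:extremal}. Up to constant scale
factors, $S$ is a product whose last factor is the grid of spacing
$\sqrt\delta$ in $[0,1)$, and $g$ is a sum of convex functions of single
coordinates, the last of which equals $x_d^2/2$ on the grid.

Let $L\asymp\ln^\gamma n$ be a power of two, with $\gamma$ a large constant,
and let $K\defeq\delta^{-1/4}/L$. Obtain $f_*\in\F$ from $g$ by replacing the
last summand by the linear interpolant of $x_d^2/2$ at the multiples of
$K\sqrt\delta$ in $[0,1]$, extended affinely. Then
$|f_*-g|\lesssim K^2\delta=\sqrt\delta/L^2$ on $S$. Moreover, $S$ splits into
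\emph{blocks} of $K$ equally spaced collinear points, along each of which
$f_*$ is affine. So $\hat h\defeq f_n-f_*$ is a convex sequence on every block.

\emph{The estimator fits the noise.} Let $Z_x\defeq\sum_{i:X_i=x}\xi_i$, and
let $\omega_x$ indicate $Z_x>0$. Counting only the points that are sampled
exactly once gives $\E\sum_x(Z_x)_+\gtrsim n$. Since
$R_n(f_n)\le R_n(f_\omega)$,
\begin{equation}\label{eq:fit}
  2\,\E\ip{\hat h}\ge\E\big[2\ip{f_\omega-f_*}-\norm{f_\omega-f_*}_n^2\big]
  \ge\frac{2c_0\delta}n\,\E\sum_x(Z_x)_+-O(\delta/L^4)\gtrsim\delta .
\end{equation}

\emph{Interpolation.} Index a block by $0,\dots,K-1$ and let $a\defeq K/L$,
which is a multiple of $L$. Let $\Pi h$ agree with $h$ at the indices
$i\le2a$, at the indices $i\ge K-2a$, and at the multiples of $L$, and be
linear in between. Suppose that $h$ is convex on the block, with increments
$d_i=h(i+1)-h(i)$. Between the nodes $i$ and $i+L$ we have
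$|h-\Pi h|\le L(d_{i+L-1}-d_i)$, so
$\sum|h-\Pi h|\le L^2(d_{K-2a-1}-d_{2a})$. Convexity also gives
$a\,d_{K-2a-1}\le h(i+a)-h(i)$ for $K-2a\le i<K-a$, and
$a\,d_{2a}\ge h(i+a)-h(i)$ for $0\le i<a$. Averaging over $i$ bounds both
$d_{K-2a-1}$ and $-d_{2a}$ by $a^{-2}\sum|h|$. Summing over the blocks,
\[ \sum_{x\in S}|\hat h-\Pi\hat h|(x)\le\frac{2L^2}{a^2}\sum_{x\in S}|\hat h(x)|
   \le2L^6\sqrt\delta\,|S|\,\norm{\hat h}_\mu . \]
The largest multiplicity of a point in the sample has expectation $O(\ln n)$,
so $\E\max_xZ_x^2\lesssim\ln^2n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:resid}
  \E\ip{\hat h-\Pi\hat h}\lesssim
  L^6\sqrt\delta\,\ln n\,\big(\E L_\mu(f_n)\big)^{1/2}.
\end{equation}

\emph{The interpolant cannot fit the noise.} The map $\Pi$ is linear, does not
increase the supremum norm, and has rank at most $6|S|/L$. So the $z$-entropy
of $\Pi(\F-f_*)$ is at most a constant times
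$\min\{(n/L)\ln(12/z),\,z^{-p}\ln^2(12/z)\}$ for $z\le4$. Apply
Lemma~\ref{lem:dudley} without truncation, using the first bound below
$z=\delta L^{1/4}$ and the second above. As $n\asymp\delta^{-p}$, we get
\[ \E\ip{\Pi\hat h}\lesssim
   \delta\big(L^{-1/4}\sqrt{\ln n}+L^{-(p-2)/8}\ln n\big)=o(\delta) \]
for large $\gamma$. Together with \eqref{eq:fit} and \eqref{eq:resid}, this
yields $\E L_\mu(f_n)\gtrsim\delta/(L^{12}\ln^2n)$.
\end{proof}

\section{Proof of the approximation and entropy bounds}\label{sec:proof}

We now prove Theorem~\ref{thm:geo}. Part (a) follows from a counting
inequality that holds for every set, and part (b) from an explicit
construction.

\subsection{Counting ellipsoids at all scales}

\begin{lemma}\label{lem:count}
Let $S\subseteq B_1$ be nonempty, $f\in\F$ and $\epsilon\in(0,1/2]$. There are
points $x_1,\dots,x_k\in S$ and vectors $u^1,\dots,u^k\in[0,1]^d$ with the
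following properties. The maximum of any tangent planes of $f$ at these points
is at least $f-(4d+2)\epsilon$ on $S$, and
\begin{equation}\label{eq:key}
  \sum_{i=1}^k\epsilon^{\sum_l\phi_s(u^i_l)}\le C_d\,\N(\epsilon^{1-s},S)
  \qquad\text{for every } s\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
\emph{The ellipsoids.} Let
$f^\circ(a)\defeq\max_{y\in B_2}\{a^\top y-f(y)\}$, and define
\[ \Lambda(x)\defeq\ln\int_{B_1}e^{(a^\top x-f^\circ(a))/\epsilon}\,da,
   \qquad\Phi(x)\defeq\Lambda(x)+\norm x^2/2. \]
Let $\pi_x$ be the distribution on $B_1$ whose density is proportional to the
integrand. It is log-concave, and the derivatives of $\Lambda$ at $x$ are the
cumulants of $a/\epsilon$ under $\pi_x$. Therefore
\[ \norm{\nabla\Phi(x)}\le1/\epsilon+\norm x,\qquad
   I\preceq\nabla^2\Phi(x)\preceq2\epsilon^{-2}I, \]
and $\Phi$ is self-concordant by Lemma~\ref{lem:sc}(a). Write
$\norm v_x^2\defeq v^\top\nabla^2\Phi(x)v$ and
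$E(x,t)\defeq\{y:\norm{y-x}_x\le t\}$.

Choose a maximal family $x_1,\dots,x_k\in S$ for which the ellipsoids
$E(x_i,1/8)$ are disjoint. It is finite, since each of them contains a ball of
radius $\epsilon/12$ and lies in $B_2$. For any $x\in S$, the ellipsoid
$E(x,1/8)$ meets some $E(x_i,1/8)$. Using Lemma~\ref{lem:sc}(b) twice at a
common point gives $\norm{x-x_i}_{x_i}\le(1+(8/7)^2)/8<1/2$. So the ellipsoids
$E(x_i,1/2)\subset B_2$ cover $S$.

\emph{Approximation.} Fix $y\in E(x_i,1/2)$, and let
$W(a)\defeq(f(y)-a^\top y+f^\circ(a))/\epsilon$. This function is convex and
nonnegative, it vanishes at a subgradient $a_0\in B_1$ of $f$ at $y$, and
$\pi_y$ has density proportional to $e^{-W}$. Since
$W((a+a_0)/2)\le W(a)/2$, a change of variables gives
$\int_{B_1}e^{-W/2}\le2^d\int_{B_1}e^{-W}$. That is,
$\E_{\pi_y}e^{W/2}\le2^d$. Also, by Lemma~\ref{lem:sc}(b),
\[ \mathrm{KL}(\pi_{x_i},\pi_y)=D_\Lambda(y,x_i)\le D_\Phi(y,x_i)
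   \le2\norm{y-x_i}_{x_i}^2\le1/2. \]
The variational formula for relative entropy now gives
$\E_{\pi_{x_i}}W\le2(1/2+d\ln2)\le2d+1$. In other words, the affine function
$y\mapsto\E_{\pi_{x_i}}[a^\top y-f^\circ(a)]$ lies between
$f-(2d+1)\epsilon$ and $f$ throughout $E(x_i,1/2)$. This set is symmetric
about $x_i$. So for $x_i+v\in E(x_i,1/2)$ and any subgradient $w$ of $f$ at
$x_i$,
\[ f(x_i+v)-f(x_i)-w^\top v\le f(x_i+v)+f(x_i-v)-2f(x_i)
   \le(4d+2)\epsilon. \]

\emph{Counting.} Let $h_{i1}^{-2},\dots,h_{id}^{-2}$ be the eigenvalues of
$\nabla^2\Phi(x_i)$, so $h_{il}\le1$. Define $u^i_l\in[0,1]$ by
$\max\{h_{il},\epsilon\}=\epsilon^{1-u^i_l}$. Fix $s$, let $r=\epsilon^{1-s}$,
and consider
\[ \Psi(y)\defeq y+r\epsilon\nabla\Phi(y),\qquad
   Q_i\defeq E(x_i,1/8)\cap(x_i+B_r). \]
The map $\Psi$ is injective, being the gradient of a strongly convex function,
and it moves each point of $B_2$ by at most $2r$. So the sets $\Psi(Q_i)$ are
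disjoint and lie within distance $3r$ of $S$. Their total volume is therefore
at most $C_d\,r^d\N(r,S)$.

The volume of $Q_i$ is at least $c_d\prod_l\min\{h_{il},r\}$. By
Lemma~\ref{lem:sc}(b), the Jacobian determinant of $\Psi$ on $Q_i$ is at least
$c_d\prod_l(1+r\epsilon/h_{il}^2)$. Hence, with a new constant $C_d$,
\[ \sum_{i=1}^k\prod_{l=1}^d\min\Big\{\frac{h_{il}}r,1\Big\}
   \Big(1+\frac{r\epsilon}{h_{il}^2}\Big)\le C_d\,\N(r,S). \]
A factor with $h_{il}\ge r$ or $h_{il}<\epsilon$ is at least $1$. Any other
factor equals
\[ h_{il}/r+\epsilon/h_{il}=\epsilon^{s-u^i_l}+\epsilon^{u^i_l}. \]
In all cases the factor is at least $\epsilon^{\phi_s(u^i_l)}$, which proves
\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}(a)]
By \eqref{eq:cover} and \eqref{eq:key},
\begin{equation}\label{eq:key2}
  \sum_{i=1}^k\epsilon^{G_{u^i}(s)}\le C_dA\qquad\text{for all } s\in[0,1].
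\end{equation}
Every $G_u$ is $d$-Lipschitz with minimum at most $p$, so
$\int_0^1\epsilon^{G_u(s)}ds\gtrsim\epsilon^p/\ln(e/\epsilon)$. Integrating
\eqref{eq:key2} gives $k\lesssim\epsilon^{-p}\ln(e/\epsilon)$.

For integer $m$, average \eqref{eq:key2} instead over $s=2^{-j}$, with the
weights of Lemma~\ref{lem:p} for $\kappa=\lfloor d/m\rfloor$. Jensen's
inequality and \eqref{eq:weights} give
$\sum_jw_j\epsilon^{G_u(2^{-j})}\ge\epsilon^p$, so $k\lesssim\epsilon^{-p}$.
Replacing $\epsilon$ by $\epsilon/(4d+2)$ proves the approximation claims.

The tangent planes have slopes in $B_1$ and intercepts in $[-3,3]$. Rounding
one of them to accuracy $\epsilon$ leaves $O(\epsilon^{-d-1})$ possibilities,
and the entropy bound follows.
\end{proof}

\subsection{Extremal sets}\label{sec:extremal}

We let each coordinate branch at a chosen set of binary digits. The dimension
constraint allows $m$ branchings per digit in total. A coordinate with many
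values has small slope increments between them, so it has to stop branching
early. The next lemma shows that $p$ is the best total under these rules.

\begin{lemma}\label{lem:flow}
There are $u\in[0,1/2]^d$ and step functions
$\rho_1,\dots,\rho_d:[0,1]\to[0,1]$ such that, almost everywhere,
\[ \rho_l=0\text{ on }(1-u_l,1],\qquad\int\rho_l\le u_l,\qquad
   \sum_l\rho_l\le m,\qquad\sum_l\int\rho_l=p. \]
If $m\ge1$, we can take $u_d=1/2$ and $\rho_d=1$ on $[0,1/2]$.
\end{lemma}
\begin{proof}
Since $\phi_s(v)\le\phi_s(1/2)$ for $v\ge1/2$, the maximum in \eqref{eq:p} is
attained in $[0,1/2]^d$. Choose a maximizer there with
$u_1\le\dots\le u_d$ and $u_d$ as large as possible. As $p>0$, we have
$u_d>0$.

Suppose that $m\ge1$ and $u_d<1/2$. On $[u_d,1]$, the function $G_u$ is
concave and at least $p$, and it has slope $-m$ on $[2u_d,1]$. So $G_u>p$ on
$(u_d,1)$. Note that $\phi_s(v)=(s-v)_+-(s-2v)_+$, and let $\eta>0$ be small.
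If $d\ge2$ and $2u_{d-1}>u_d$, replace $(u_{d-1},u_d)$ by
$(u_{d-1}-\eta,u_d+\eta)$. This can lower $G_u$ only on
$[2u_{d-1}-2\eta,2u_d+2\eta]\subset(u_d,1)$, and only by $O(\eta)$. Otherwise
$G_u$ has slope $1-m\le0$ on $[u_d,2u_d]$, so $G_u>p$ on $[u_d,1)$. Then
increase $u_d$ alone by $\eta$, which can lower $G_u$ only on
$[u_d,2u_d+2\eta]$, and by at most $\eta$. Either change gives a maximizer
with larger $u_d$. Hence $u_d=1/2$ when $m\ge1$.

Split $[0,1]$ into intervals at the points $1-u_l$, and form a network. The
source is joined to each coordinate $l$ with capacity $u_l$. Coordinate $l$ is
joined to each interval $I\subseteq[0,1-u_l]$ with capacity $|I|$, and each
interval $I$ to the sink with capacity $m|I|$. Consider a cut whose intervals
on the source side have total length $1-s$. It pays $m(1-s)$ for them. For
each $l$ it also pays either $u_l$ or at least $(s-u_l)_+$. So every cut has
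capacity at least $p$, and so does the maximum flow. Spread the flow from $l$
to $I$ evenly over $I$ to define $\rho_l$. Splitting the integrals at $1-s$
shows that $\sum_l\int\rho_l\le G_u(s)$ for all $s$, so the total is
exactly~$p$.

If $m\ge1$, start from the flow that sends $1/2$ through coordinate $d$.
Augmenting along simple paths never reduces the flow on an edge leaving the
source. So some maximum flow has $\int\rho_d=1/2$, which forces $\rho_d=1$ on
$[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}(b)]
Let $J_l$ be the set of $j\in\{1,\dots,T\}$ for which
$\lfloor T\int_0^{j/T}\rho_l\rfloor>\lfloor T\int_0^{(j-1)/T}\rho_l\rfloor$.
Each such jump has size one. By Lemma~\ref{lem:flow}, we have
$|J_l|\le Tu_l$, every $j\in J_l$ is at most $T(1-u_l)+1$, and
\[ Tp-d\le\sum_l|J_l|\le Tp,\qquad
   \sum_l|J_l\cap(i,j]|\le m(j-i)+d\quad\text{for integers } i\le j. \]
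Define
\[ S_l\defeq\Big\{\sum_{j\in J_l}b_j2^{-j}:b_j\in\{0,1\}\Big\},\qquad
   S^0\defeq S_1\times\dots\times S_d. \]
Then $|S^0|\asymp\delta^{-p}$. A dyadic cube of side $2^{-i}$ contains at most
$2^{m(j-i)+d}$ dyadic cubes of side $2^{-j}$ that meet $S^0$, which gives the
covering bound in every ball.

List $S_l$ as $0=z_0<z_1<\dots$, and let $\varphi_l$ be the convex function
with $\varphi_l(0)=0$ whose derivative equals $i/|S_l|$ at $z_i$, is linear
between these points, and is constant outside their range. Consecutive points
are at least $2^{-T(1-u_l)-1}$ apart. So for distinct $z,z'\in S_l$,
\[ D_{\varphi_l}(z',z)\ge\tfrac12\cdot2^{-T(1-u_l)-1}\cdot2^{-Tu_l}
   =\delta/4. \]
Put $S\defeq cS^0$ and $g(x)\defeq cd^{-1/2}\sum_l\varphi_l(x_l/c)$. For a
small enough $c=c(m,d)$, the set $S$ lies in $B_1$ and satisfies
\eqref{eq:cover} with $A=1$. Also $g\in\F$, and $D_g\ge c_0\delta$ on distinct
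points of $S$, with $c_0=c/(4\sqrt d)$. If $m\ge1$, then
$J_d=\{1,\dots,T/2\}$, so $S_d$ is the grid of spacing $\sqrt\delta$ and
$\varphi_d(z)=z^2/2$ on it.

For integer $m$, use the groups and the vector $u$ from the proof of
Lemma~\ref{lem:p}, labelled so that $u_d=1/2$, and let $\rho_l$ indicate
$[1-2u_l,1-u_l]$. These choices satisfy Lemma~\ref{lem:flow}. Within a group,
the sets $J_l$ are disjoint runs of digits that follow one another as $u_l$
decreases. Delete the first digit of each run with $u_l<1/2$, which changes
$|S|$ by a factor of at most $2^d$. Suppose that two points differ within a
group, by $\Delta$ in the first coordinate where they do so. Then their
differences in the later coordinates of the group sum in absolute value to at
most $\Delta/2$. So their $\ell_1$ distance within the group is at most three
times the difference of their coordinate sums over the group. Thus the
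orthogonal projection onto the span of the $m$ group indicators is
bi-Lipschitz on $S$. Extending its inverse by Kirszbraun's theorem gives the
Lipschitz graph.
\end{proof}

\section{Conclusion}

We identified the exponent $p(m,d)$ that governs Lipschitz convex functions on
$m$-dimensional subsets of $\R^d$. It determines the number of tangent planes
needed for approximation, the entropy, the minimax regression rate, the rate
of the standard least squares estimator, and the error of the empirical
transport cost. Sieving improves the worst-case regression rate by a power of
$n$ exactly when $p>2$ and the covariate tails are light enough. It brings no
separate benefit on unbounded domains.

For integer $m$, the approximation bound is tight up to constants, but we have
not determined the logarithmic factors in the entropy or in the risk. Our
regression results assume that $f_*$ is convex, and we make no claim about the
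cost of computing the sieved estimator. It would also be interesting to know
how the exponent moves from $p(m,d)$ to $m/2$ on manifolds whose smoothness
increases from Lipschitz to $C^2$.

\appendix
\section{Auxiliary tools}

We record the known results used above. The first is Dudley's truncated
entropy bound \citep[e.g.,][Section~5.3]{Wai19}.

\begin{lemma}\label{lem:dudley}
Let $x_1,\dots,x_N\in S$, and let $\xi_1,\dots,\xi_N$ be independent with
$\E e^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t$. If the members of $\G$ are
bounded by $\epsilon$ on $S$, then for all $\delta\in[0,\epsilon]$ and an
absolute constant $C$,
\[ \E\sup_{h\in\G}\sum_{i=1}^N\xi_ih(x_i)\le C\sigma\Big(N\delta
   +\sqrt N\int_\delta^\epsilon\sqrt{\He(z,\G,S)}\,dz\Big). \]
\end{lemma}

Part (a) of the next lemma is due to \citet{BE19}, and part (b) is
Theorem~2.1.1 of \citet{NN94}.

\begin{lemma}\label{lem:sc}
(a) Every centered one-dimensional marginal $Z$ of a log-concave distribution
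satisfies $|\E Z^3|\le2(\E Z^2)^{3/2}$.

(b) Let $\Phi$ be a smooth convex function on $\R^d$, and let
$\norm v_x^2=v^\top\nabla^2\Phi(x)v$. Suppose that $\Phi$ is self-concordant,
that is, $|\nabla^3\Phi(x)[v,v,v]|\le2\norm v_x^3$ for all $x,v$. If
$\norm{y-x}_x\le t<1$, then
$(1-t)\norm v_x\le\norm v_y\le\norm v_x/(1-t)$ for all $v$.
\end{lemma}

\end{document}
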